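\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{rem}[lemma]{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}

\title{Records for Strongly Mixing Stationary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a strictly stationary sequence with continuous marginal distribution we study the probability $p_n$ that $X_n$ is a record, and the law of $X_n$ given this event. Strong mixing alone implies $\liminf np_n\ge1$. When the mixing coefficients are $o(1/n)$, we give necessary and sufficient conditions for $np_n$ to have a finite limit, for $p_n$ to vary regularly, and for the record, standardized by a phantom distribution function, to have a limit law. The possible limits are exactly the gamma laws with shape in $[1/2,1]$. No extremal index, domain of attraction or anticlustering condition is assumed. If in addition there is an extremal index $\theta>0$, then all limit points of $np_n$ lie in $[1,1/\theta]$, and each point of this interval is the limit for some sequence. This corrects and extends a theorem of Falk, Khorrami and Padoan, according to which the limit is always $1/\theta$. The rate $o(1/n)$ cannot be weakened, even for $\theta=1$. At this rate, and under a second moment condition, a finite limit of $np_n$ is also the almost sure limit of the number of records divided by $\log n$.
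\end{abstract}

\section{Introduction}

Consider a strictly stationary sequence $\{X_n,n\in\mathbb Z\}$ of random variables (rvs) whose marginal distribution function (df) $F$ is continuous. Write $M_{i:j}=\max(X_i,\dots,X_j)$, $M_n=M_{1:n}$ and $M_0=-\infty$, and put
\[
R_n=\ind(X_n>M_{n-1}),\qquad p_n=\Pr(R_n=1),\qquad N_n=R_1+\dots+R_n .
\]
We call $X_n$ a record when $R_n=1$. For independent rvs, $p_n=1/n$ and $N_n/\log n\to1$ almost surely \citep{renyi}, and $X_n$, given that it is a record, is distributed as $M_n$.

For weakly dependent sequences whose extremes do not cluster, the rescaled record times have the same Poisson limit as under independence \citep[Section 5.8]{llr}. \citet{haiman87} and \citet{haiman98} couple the records, or block records, of certain $m$-dependent sequences with those of independent ones; the second paper also treats $1$-dependent examples with clustering. The work closest to ours is \citet[Theorem 5.2]{bps}. For regularly varying sequences under mixing and anticlustering conditions, they show that the rescaled record times converge to a scale-invariant Poisson process with multiplicities, which count the records inside a cluster. \citet[Theorem 2.11]{fft} extend this to other marginals and to dynamical systems, again assuming that the clusters have a limiting shape. These weak limits do not determine $p_n$, because rare runs of records can contribute to $\E(N_n)$ and yet vanish in the limit.

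The probability $p_n$ is addressed by \citet[Theorem 2.11]{fkp}. They assume Leadbetter's condition $D(u_n)$, an extremal index $\theta\in(0,1]$, and $F^n(a_nx+b_n)\to G_\gamma(x)$ for an extreme-value df $G_\gamma$. They state that
\begin{equation}\label{eq:fkp}
np_n\to1/\theta,\qquad \Pr(X_n\le a_nx+b_n\mid R_n=1)\to G_\gamma^\theta(x).
\end{equation}
This is not true in general. Take independent unit Fr\'echet rvs $Z_n$ and $X_n=\max(Z_n,cZ_{n-1})$ with $0<c<1$, so that $\theta=1/(1+c)$. For $n\ge2$, $X_n$ is a record exactly when $Z_n>\max(cZ_0,Z_1,\dots,Z_{n-1})$. Hence $p_n=1/(n+c)$ and $np_n\to1$. The argument for \eqref{eq:fkp} treats conditioning on $X_n=u$ like conditioning on $X_n\le u$, and so loses the cluster to which $X_n$ belongs.

We determine what holds in place of \eqref{eq:fkp} when the strong mixing coefficients satisfy $\alpha(n)=o(1/n)$. The relevant quantity is the probability $B(x)$ that an observation exceeds both the typical maximum of $x$ observations and all its predecessors in a window of length $o(x)$; see \eqref{eq:B}. Theorem~\ref{th:formula} shows that
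\[
p_n\sim\int_0^\infty e^{-t}B(n/t)\,dt
\]
whenever $B(x/2)/B(x)$ is bounded, which is equivalent to $p_n/p_{2n}$ being bounded. Theorem~\ref{th:gamma} shows that the standardized record has a limit law if and only if $B$, or equivalently $p_n$, is regularly varying. The limit is a gamma law with shape $\rho\in[1/2,1]$, and every such shape occurs. Only for $\rho=1$ does the record behave like the maximum. These results include sequences whose extremal index is zero or does not exist.

If, at the same mixing rate, there is an extremal index $\theta>0$, Theorem~\ref{th:theta} gives the optimal bounds
\[
1\le\liminf_{n\to\infty}np_n\le\limsup_{n\to\infty}np_n\le1/\theta ,
\]
together with a criterion for convergence and the value of the limit. The limit is $1/\theta$ precisely when the clusters are asymptotically increasing, and never for a time-reversible sequence with $\theta<1$. The second assertion in \eqref{eq:fkp} holds if and only if $np_n$ varies slowly, and it can fail for a $1$-dependent sequence.

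Our mixing assumption is stronger than $D(u_n)$, and sequences that are not strongly mixing are not covered. Some strengthening is unavoidable. Theorem~\ref{th:sharp} shows that any bound on $\alpha(n)$ that is monotone and not $o(1/n)$ admits a sequence with $\theta=1$ and $\limsup np_n>1$.

Section~\ref{sec:prelim} collects notation and two lemmas. Section~\ref{sec:main} contains the general results. Section~\ref{sec:theta} treats sequences with a positive extremal index and ends with a strong law for $N_n$. Section~\ref{sec:slow} proves that the mixing rate is optimal.

\section{The Mixing Rate $o(1/n)$}

\subsection{Notation and preliminary results}\label{sec:prelim}

The letters $c,C$ denote positive constants that may change from line to line. We write $\bar F=1-F$, and $M_s=M_{\lceil s\rceil}$ for real $s>0$. The rvs $Z,Z_i$ are always independent with df $e^{-1/z}$, $z>0$. For real $s>0$ let
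\[
\alpha(s)=\sup\{|\Pr(A\cap A')-\Pr(A)\Pr(A')|:\ A\in\sigma(X_i,i\le0),\ A'\in\sigma(X_i,i\ge s)\}.
\]
If $Y\in[0,a]$ and $Y'\in[0,a']$ are measurable with respect to these two $\sigma$-fields, integration over their level sets gives
\begin{equation}\label{eq:cov}
|\Cov(Y,Y')|\le aa'\alpha(s).
\end{equation}
The sequence is strongly mixing if $\alpha(s)\to0$. Our main assumption is
\begin{equation}\tag{M}\label{M}
F\text{ is continuous and }n\alpha(n)\to0 .
\end{equation}

Every strongly mixing stationary sequence with continuous $F$ has a continuous \emph{phantom} df in the sense of \citet{obrien}, that is, a continuous df $G$ such that
\[
\sup_u|\Pr(M_n\le u)-G^n(u)|\to0 ;
\]
see \citet[Theorem 4.1]{djl}. Fix any such $G$. For $x>0$ let $v(x)$ be the largest solution of $G(u)=e^{-1/x}$. Then $v$ is increasing, $u>v(x)$ if and only if $G(u)>e^{-1/x}$, and
\begin{equation}\label{eq:exp}
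\sup_{m\ge1}|\Pr(M_m\le v(x))-e^{-m/x}|\to0,\qquad x\to\infty .
\end{equation}
For large $m$ this is the phantom property, and for the remaining $m$ it follows by monotonicity in $m$.

Under \eqref{M} we also fix a positive function $r$ on $(0,\infty)$ such that
\[
r(x)/\sqrt x\ \text{ is nondecreasing},\qquad r(x)=o(x),\qquad x\alpha(r(x))\to0\quad(x\to\infty).
\]
To construct one, choose $\varepsilon(x)\in(0,1]$ tending to $0$ so slowly that $x\alpha(\varepsilon(x)x)\to0$, and take $r(x)=\sqrt x\sup_{y\le x}\varepsilon(y)\sqrt y$. Let
\[
\cE_j(s)=\{X_j>X_{j-i}\text{ for all integers }1\le i<s\},\qquad \cE(s)=\cE_0(s),
\]
so that $p_n=\Pr(\cE(n))$ is nonincreasing. Finally, set
\begin{equation}\label{eq:B}
b(s,u)=\Pr(\cE(s),X_0>u),\qquad B(x)=b(r(x),v(x)).
\end{equation}
The function $B$ is nonincreasing. It is the analogue for records of the probability, used by \citet{obrien}, that an exceedance is the last of its cluster. One may read $xB(x)$ as the mean number of records above $v(x)$ within a cluster.

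\begin{lemma}\label{lem:B}
Assume \eqref{M} and let $x\to\infty$.
\begin{itemize}
\item[(i)] $\liminf xB(x)\ge1$. In particular, $B$ is positive everywhere.
\item[(ii)] For large $x$ and all positive integers $g,\ell,h$ with $h(g+\ell)\le x$,
\[
\Pr(M_g>v(x))\le\max\{2/h,\,6\alpha(\ell)\}.
\]
Moreover, $B(x)\le\bar F(v(x))=o(x^{-1/2})$.
\item[(iii)] If $s(x)=o(x)$, then
\[
\Pr\Big(\cE(r(x)),\ X_0>v(x),\ \max_{r(x)\le i<s(x)}X_{-i}>v(x)\Big)=o(B(x)).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $u=v(x)$.

(i) For each integer $m\ge r(x)$,
\[
B(x)\ge\Pr(X_0>u\ge M_{-m:-1})=\Pr(M_m\le u)-\Pr(M_{m+1}\le u).
\]
Sum over $\lceil\delta x\rceil$ consecutive values of $m$, starting at $\lceil r(x)\rceil$. By \eqref{eq:exp}, $\liminf xB(x)\ge(1-e^{-\delta})/\delta$. Let $\delta\to0$.

(ii) This is the usual blocking argument. Suppose $\pi=\Pr(M_g>u)>0$, and place $h$ blocks of length $g$ in $[1,x]$ at distances at least $\ell$. The probability $P_k$ that the first $k$ blocks contain no exceedance of $u$ satisfies $P_k\le(1-\pi)P_{k-1}+\alpha(\ell)$. With \eqref{eq:exp} we get $1/3\le P_h\le e^{-h\pi}+\alpha(\ell)/\pi$ for large $x$. One of the two terms is at least $1/6$, which proves the bound. The choice $g=1$, $\ell=\lfloor\eta\sqrt x\rfloor$, $h=\lfloor\sqrt x/(2\eta)\rfloor$ gives $\limsup\sqrt x\,\bar F(u)\le4\eta$ for every $\eta>0$.

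(iii) Put $r_j=r(x/4^j)$ and $b_j=b(r_j,u)$ for $j\ge0$. Then $r_{j+1}\le r_j/2$ and $\alpha(r_j)\le C4^j/x$. Enlarging $\cE(r_j)$ to $\cE(r_{j+1})$ creates a gap of length $r_{j+1}$, so for every $s$
\begin{equation}\label{eq:gap}
\Pr\Big(\cE(r_j),\,X_0>u,\max_{r_j\le i<s}X_{-i}>u\Big)\le b_{j+1}\Pr(M_s>u)+\alpha(r_{j+1}).
\end{equation}
For $j\ge1$ and $s=r_{j-1}$ the left side is at least $b_j-b_{j-1}$. Thus
\[
b_j\le b_{j-1}+\varepsilon b_{j+1}+C4^j/x,\qquad \varepsilon=\Pr(M_{r(x)}>u)\to0 .
\]
The finite sum $\Sigma=\sum_{j\ge0}8^{-j}b_j$ therefore satisfies $\Sigma\le b_0+(1/8+8\varepsilon)\Sigma+C/x$. Since $b_0=B(x)$, part (i) gives $b_1\le8\Sigma\le CB(x)$ for large $x$. Now apply \eqref{eq:gap} with $j=0$, noting that $\Pr(M_{s(x)}>u)\to0$ and $\alpha(r_1)=o(1/x)$.
\end{proof}

The second lemma bounds the probability of an unusually small maximum.

\begin{lemma}\label{lem:max}
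Assume \eqref{M} and put $A(x)=\sup_{\ell\ge x}\ell\alpha(\ell)$, which tends to $0$. For large $x$ and all integers $m\ge1$,
\[
\Pr(M_m\le v(x))\le4\exp\big(-\tfrac12\sqrt{m/x}\big)+18A(x)/m .
\]
\end{lemma}

\begin{proof}
Let $A=A(x)$, $\ell_j=3^j\lceil4x\rceil$ and $q_j=\Pr(M_{\ell_j}\le v(x))$. Deleting the middle third of a block gives $q_{j+1}\le q_j^2+A/\ell_j$. For large $x$ we have $q_0\le1/32$ by \eqref{eq:exp}, and also $6A/\ell_0\le1/12$ and $\ell_0\le5x$. Then $q_j\le32^{-2^j}+6A/\ell_j$ by induction, because this bound implies
\[
q_{j+1}\le32^{-2^{j+1}}+\frac{6A}{\ell_j}\Big(\frac1{16}+\frac1{12}\Big)+\frac A{\ell_j}\le32^{-2^{j+1}}+\frac{6A}{\ell_{j+1}} .
\]
If $\ell_j\le m<3\ell_j$, then $2^j\ge3^{j/2}\ge\sqrt{m/(15x)}$ and the claim follows. If $m<\ell_0$, the claimed bound exceeds one.
\end{proof}

\subsection{Records of strongly mixing sequences}\label{sec:main}

We first count the records that lie at the level of the maximum or above it. Define
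\[
I_n(y)=e^{-y}B(n/y)+\int_0^ye^{-t}B(n/t)\,dt,\qquad I_n(\infty)=\int_0^\infty e^{-t}B(n/t)\,dt .
\]

\begin{prop}\label{pr:high}
Under \eqref{M}, for every fixed $y>0$,
\[
\Pr(R_n=1,\,X_n>v(n/y))=I_n(y)+o(B(n/y)).
\]
\end{prop}

\begin{proof}
Let $x=n/y$ and $r=r(x)$. Fix an integer $J$, put $t_k=ky/J$, and agree that $v(n/0)=\infty$ and $B(n/0)=0$. For $1\le k\le J$ set
\[
D_k=\cE(r)\cap\{v(n/t_k)<X_0\le v(n/t_{k-1})\},\qquad\Delta_k=B(n/t_k)-B(n/t_{k-1}).
\]
The probability to be evaluated is $\sum_k\Pr(D_k\cap\cE(n))$ for large $n$. Lemma~\ref{lem:B}(iii) with $s=r(n/t_k)$ gives $b(r,v(n/t_k))=B(n/t_k)+o(B(x))$. Hence $\Pr(D_k)=\Delta_k+o(B(x))$.

The maximum $M'=\max_{2r\le i<n}X_{-i}$ involves $n-o(n)$ observations and is separated from $D_k$ by a gap of length $r$. Also $\alpha(r)=o(B(x))$. By \eqref{eq:exp},
\[
\Pr(D_k\cap\cE(n))\le\Pr(D_k,\,M'\le v(n/t_{k-1}))=e^{-t_{k-1}}\Delta_k+o(B(x)).
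\]
In the other direction, Lemma~\ref{lem:B}(iii) with $s=2r$ yields
\begin{align*}
\Pr(D_k\cap\cE(n))&\ge\Pr(D_k,\,M'\le v(n/t_k))-\Pr\Big(D_k,\max_{r\le i<2r}X_{-i}>v(x)\Big)\\
&=e^{-t_k}\Delta_k+o(B(x)).
\end{align*}
By summation by parts and the monotonicity of $B$, the number $I_n(y)$ also lies between $\sum_ke^{-t_k}\Delta_k$ and $\sum_ke^{-t_{k-1}}\Delta_k$. These sums differ by at most $yB(x)/J$. Let $n\to\infty$ and then $J\to\infty$.
\end{proof}

The main step is to show that lower records are negligible. One use of mixing for each band of levels would cost an unbounded multiple of $\alpha(cn)$, which \eqref{M} does not control. We therefore average over the position of the record and truncate the average at a height that depends on the preceding maximum.

\begin{prop}\label{pr:low}
Assume \eqref{M}. Let $w_n\ge c/n$, and suppose that $B(n/t)\le Ct^dw_n$ for some $d\ge0$ and all $1\le t\le n$. Then there is a constant $C'$ such that, for every $K\ge1$,
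\[
\limsup_{n\to\infty}\frac{\Pr(R_n=1,\,X_n\le v(n/K))}{w_n}\le\frac{C'}K .
\]
\end{prop}

\begin{proof}
Let $n$ be large; the constants below do not depend on $K$. Put
\[
m=\lfloor n/4\rfloor,\qquad\tau=(\log n)^3,\qquad M'=M_{-2m+1:-m},\qquad T=-n\log G(M')\in[0,\infty].
\]
Then $\{T\ge t\}=\{M'\le v(n/t)\}$. By Lemma~\ref{lem:max}, $\Pr(T\ge t)\le4e^{-\sqrt t/5}+o(1/n)$ uniformly in $1\le t\le\tau$. Consequently, for every $q>0$,
\begin{equation}\label{eq:T}
\Pr(T\ge\tau)=o(1/n),\qquad\Pr(T\ge t)\le C_qt^{-q}\quad(1\le t\le\tau).
\end{equation}
For $t\ge1$ define
\[
Q=\frac1m\sum_{j=1}^m\ind\big(\cE_j(n),\,X_j\le v(n/K)\big),\qquad
S(t)=\frac1m\sum_{j=1}^m\ind\big(\cE_j(r(n/t)),\,X_j>v(n/t)\big).
\]
We have to bound $\E(Q)$, and we know that $\E(S(t))=B(n/t)$. Since $r(n/t)\le m/2$, each $S(t)$ is separated from $T$ by a gap of length $m/2$. Put $\alpha_*=\alpha(m/2)=o(1/n)$.

On $\cE_j(n)$ we have $X_j>M'$. Hence $Q=0$ on $\{T<K\}$, and $Q\le S(t)$ on $\{T<t\}$. Writing $Q=\min(Q,1/T)+(Q-1/T)_+$ on $\{K\le T<\tau\}$, we obtain
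\begin{equation}\label{eq:split}
\begin{split}
Q\le\ind(T\ge\tau)&+\sum_t\min\{S(2t),1/t\}\,\ind(T\ge t)\\
&+\int_{1/\tau}^1\ind\big(S(\tau)>\delta,\ T\ge\max(K,1/\delta)\big)\,d\delta ,
\end{split}
\end{equation}
where $t$ runs over those of $K,2K,4K,\dots$ that are less than $\tau$.

The first term has mean $o(1/n)$. By \eqref{eq:cov}, and \eqref{eq:T} with $q=d+1$, the mean of the sum is at most
\[
\sum_t\Big\{B\Big(\frac n{2t}\Big)\Pr(T\ge t)+\frac{\alpha_*}t\Big\}\le Cw_n\sum_t\frac1t\le\frac{Cw_n}K .
\]

For the integral, fix $\delta\in[1/\tau,1]$ and put $g=\delta m/4$. Uniformly in $\delta$, we have $g\ge1$ and $r(n/\tau)\le g/2$ for large $n$. If $S(\tau)>\delta$, then more than $\delta m$ of the indicators in $S(\tau)$ equal one. At most $3g$ indices lie within distance $g$ of a given index. So there are at least $\delta^2m^2/4$ ordered pairs $(i,j)$ with $|i-j|>g$ for which both indicators equal one. For a given such pair, this has probability at most $B(n/\tau)^2+\alpha(g/2)$. Markov's inequality gives
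\[
\Pr(S(\tau)>\delta)\le4\delta^{-2}\{B(n/\tau)^2+\alpha(\delta m/8)\}\le C\delta^{-3}w_n .
\]
In the last step we used $\alpha(\delta m/8)\le C/(\delta n)$ and, by Lemma~\ref{lem:B}(ii), $B(n/\tau)^2\le C\tau^dw_n(\tau/n)^{1/2}\le Cw_n$. By mixing, and \eqref{eq:T} with $q=4$, the integral in \eqref{eq:split} has mean at most
\[
\alpha_*+Cw_n\int_0^1\delta^{-3}\max(K,1/\delta)^{-4}\,d\delta\le\alpha_*+\frac{Cw_n}K .
\]
Altogether $\E(Q)\le Cw_n/K+o(1/n)$.
\end{proof}

The following bounds need no regularity of $B$.

\begin{prop}\label{pr:bounds}
If the sequence is strongly mixing and $F$ is continuous, then $\liminf np_n\ge1$. Under \eqref{M} we also have $p_n=o(n^{-1/2})$.
\end{prop}

\begin{proof}
Fix $\delta>0$, and let $h=\lfloor\delta n\rfloor$ and $g=\lfloor\sqrt n\rfloor$. Since $p_n$ is nonincreasing,
\[
hp_n\ge\E(N_{n+h}-N_n)\ge\Pr(M_{n+g:n+h}>M_n).
\]
By \eqref{eq:exp} and $\alpha(g)\to0$, the rvs $-n\log G(M_n)$ and $-n\log G(M_{n+g:n+h})$ converge jointly to independent exponential rvs with rates $1$ and $\delta$. The second limit is the smaller one with probability $\delta/(1+\delta)$. Hence $\liminf np_n\ge1/(1+\delta)$, and we let $\delta\to0$.

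Under \eqref{M}, Lemma~\ref{lem:B}(ii) allows $w_n=n^{-1/2}$ in Proposition~\ref{pr:low}. Moreover, $\Pr(R_n=1,X_n>v(n/K))\le B(n/K)=o(n^{-1/2})$. Thus $\limsup\sqrt n\,p_n\le C'/K$ for every $K$.
\end{proof}

We standardize the record through the phantom df, and let
\[
\mu_n=\text{the law of }-n\log G(X_n)\text{ given }R_n=1 .
\]
This is a law on $[0,\infty]$, with $\mu_n[0,y)=\Pr(X_n>v(n/y)\mid R_n=1)$. For independent rvs and $G=F$ it is standard exponential.

\begin{theorem}\label{th:formula}
Under \eqref{M} the following are equivalent:
\begin{itemize}
\item[(a)] $\limsup_{x\to\infty}B(x/2)/B(x)<\infty$;
\item[(b)] $\limsup_{n\to\infty}p_n/p_{2n}<\infty$;
\item[(c)] $\lim_{K\to\infty}\limsup_{n\to\infty}\mu_n[K,\infty]=0$.
\end{itemize}
When they hold, $p_n/B(n)$ is bounded away from $0$ and $\infty$, and for every $y>0$
\begin{equation}\label{eq:main}
p_n\sim\int_0^\infty e^{-t}B(n/t)\,dt,\qquad\mu_n[0,y)=\frac{I_n(y)}{I_n(\infty)}+o(1).
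\end{equation}
\end{theorem}

\begin{proof}
Assume (a). As $B$ is positive, bounded and monotone, $B(x/2)\le CB(x)$ for all $x>0$. Hence $B(n/t)\le Ct^dB(n)$ for some $d$ and all $t\ge1$. It follows that $e^{-1}B(n)\le I_n(\infty)\le CB(n)$, and that for $K\ge1$
\[
0\le I_n(\infty)-I_n(K)\le CB(n)\int_K^\infty t^de^{-t}\,dt .
\]
Apply Proposition~\ref{pr:high} with $y=K$ and Proposition~\ref{pr:low} with $w_n=B(n)$, and let $K\to\infty$. This gives $p_n=I_n(\infty)+o(B(n))$. The bounds on $p_n/B(n)$, property (b) and, by Proposition~\ref{pr:high} again, all of \eqref{eq:main} follow.

Assume (b). Proposition~\ref{pr:high} with $y=1$ shows that $B(n)\le Cp_n$ for all $n$. So $B(n/t)\le Cp_{\lfloor n/t\rfloor}\le Ct^dp_n$ for some $d$ and all $1\le t\le n$. Proposition~\ref{pr:low} with $w_n=p_n$ gives (c).

Assume (c), and choose $K$ with $\mu_n[K,\infty]\le1/2$ for large $n$. By Proposition~\ref{pr:high} with $y=4K$,
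\[
(e^{-4K}-o(1))B\Big(\frac n{4K}\Big)\le p_n\le2\Pr(R_n=1,X_n>v(n/K))\le2B\Big(\frac nK\Big).
\]
For large $x$ take $n=\lceil Kx\rceil$. Then $x\le n/K\le2x$, and (a) follows by monotonicity.
\end{proof}

We can now identify all limit laws. The gamma law with shape $\rho>0$ is the one with density $t^{\rho-1}e^{-t}/\Gamma(\rho)$, $t>0$.

\begin{theorem}\label{th:gamma}
Under \eqref{M} the following are equivalent, for each $\rho>0$:
\begin{itemize}
\item[(a)] $B$ is regularly varying at infinity with index $-\rho$;
\item[(b)] $p_n$ is regularly varying with index $-\rho$;
\item[(c)] $\mu_n$ converges weakly to the gamma law with shape $\rho$.
\end{itemize}
In that case $1/2\le\rho\le1$ and $p_n\sim\Gamma(1+\rho)B(n)$. If $\mu_n$ converges weakly to any probability law on $[0,\infty)$, then (a)--(c) hold for some $\rho$.
\end{theorem}

\begin{proof}
Each of the hypotheses implies one of the conditions of Theorem~\ref{th:formula}, so \eqref{eq:main} is available throughout. By Lemma~\ref{lem:B}, a regularly varying $B$ has index in $[-1,-1/2]$.

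Under (a), dominated convergence gives $I_n(\infty)/B(n)\to\Gamma(1+\rho)$ and
\[
\frac{I_n(y)}{B(n)}\to e^{-y}y^\rho+\int_0^ye^{-t}t^\rho\,dt=\rho\int_0^yt^{\rho-1}e^{-t}\,dt .
\]
This proves (b), (c) and the formula for $p_n$.

Assume (b) and put $U(s)=B(1/s)$. This function is bounded and nondecreasing, with $U(0+)=0$. Its Laplace--Stieltjes transform $\hat U(\lambda)=\lambda\int_0^\infty e^{-\lambda s}U(s)\,ds$ is monotone, and $\hat U(n)=I_n(\infty)\sim p_n$. So $\hat U$ is regularly varying at infinity with index $-\rho$. By Karamata's Tauberian theorem \citep[Theorem 1.7.1$'$]{bgt}, this is equivalent to regular variation of $U$ at zero with index $\rho$, which is (a).

Finally, let $\mu_n$ converge weakly to a law $\mu$ on $[0,\infty)$. The definition of $I_n$ can be inverted:
\[
B(n/y)=e^yI_n(y)-\int_0^ye^tI_n(t)\,dt .
\]
Indeed, $e^tI_n(t)$ is almost everywhere the derivative of $e^t\int_0^te^{-s}B(n/s)\,ds$. If $y>0$ is not an atom of $\mu$, then \eqref{eq:main} and bounded convergence give
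\[
B(n/y)/p_n\to V(y):=\int_{[0,y]}e^t\,\mu(dt).
\]
The limit is positive by Theorem~\ref{th:formula}. As $B$ is monotone and $V$ is continuous at $y$, we also have $B(x/y)/p_{\lfloor x\rfloor}\to V(y)$ along real $x$. Hence $B(\lambda x)/B(x)$ has a finite positive limit for all but countably many $\lambda>0$. Convergence on a set of positive measure implies regular variation \citep[Theorem 1.4.1]{bgt}. So (a) holds for some $\rho$, and $\mu$ is the gamma law with that shape. In particular, (c) implies (a).
\end{proof}

\begin{cor}\label{cor}
Assume \eqref{M}.
\begin{itemize}
\item[(i)] For finite $\kappa$, we have $np_n\to\kappa$ if and only if $xB(x)\to\kappa$.
\item[(ii)] The relation
\begin{equation}\label{eq:same}
\sup_u|\Pr(X_n\le u\mid R_n=1)-\Pr(M_n\le u)|\to0
\end{equation}
holds if and only if $np_n$, or equivalently $xB(x)$, is slowly varying.
\end{itemize}
\end{cor}

\begin{proof}
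Either limit in (i) is at least one, so (i) follows from Theorem~\ref{th:gamma} with $\rho=1$. Taking $u=v(n/y)$ in \eqref{eq:same} shows that $\mu_n$ tends to the standard exponential law. Conversely, this convergence means that $G^n(X_n)$, given $R_n=1$, is asymptotically uniform. Then $\Pr(X_n\le u\mid R_n=1)=G^n(u)+o(1)$ uniformly in $u$, which is \eqref{eq:same}. Thus (ii) is again the case $\rho=1$.
\end{proof}

The next example realizes every shape $\rho\in[1/2,1)$. It also shows that the exponent $1/2$ in Proposition~\ref{pr:bounds} cannot be increased.

\begin{example}\label{ex:gamma}
Fix $\rho\in[1/2,1)$ and let $L_i=\lceil Z_i^{1-\rho}/\log(e+Z_i)\rceil$. Each $Z_i$ starts an increasing run of length $L_i$, and we set
\[
X_n=\max\{Z_i+(n-i)/L_i:\ i\le n<i+L_i\}.
\]
The maximum has finitely many terms because $\E(L_0)<\infty$, and $F$ is continuous. Unless a run starting at some $i\le0$ reaches time $n$, the sequence $(X_k)_{k\ge n}$ coincides with one built from $(Z_i)_{i\ge1}$ alone. Therefore
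\begin{equation}\label{eq:couple}
\alpha(n)\le\sum_{j\ge n}\Pr(L_0>j)=\E(L_0-n)_+ .
\end{equation}
Here $\Pr(L_0>j)\le(j\log j)^{-2}$ for $j\ge2$, so \eqref{M} holds. Since
\[
\max(Z_1,\dots,Z_n)\le M_n\le1+\max(X_1,Z_1,\dots,Z_n),
\]
we may take $G(u)=e^{-1/u}$ and $v(x)=x$.

Let $f(x)=\E\{L_0\ind(Z_0>x)\}\sim x^{-\rho}/(\rho\log x)$. Then $B(x)\le\bar F(x)\le f(x-1)$. For $j\ge0$, consider the event that $Z_{-j}>x$, $L_{-j}>j$, and no other run with $Z_i>x-1$ meets $(-r(x),0]$. These events are disjoint and contained in $\cE(r(x))\cap\{X_0>x\}$. By independence,
\[
B(x)\ge f(x)\{1-(r(x)+1)\Pr(Z>x-1)-f(x-1)\}\sim f(x).
\]
Theorem~\ref{th:gamma} now gives $p_n\sim\Gamma(\rho)n^{-\rho}/\log n$. Given $R_n=1$, the rv $n/X_n$ tends to the gamma law with shape $\rho$, whereas the unconditional limit of $n/M_n$ is exponential.
\end{example}

\subsection{Asymptotic results under a positive extremal index}\label{sec:theta}

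The sequence has extremal index $\theta$ if $\Pr(M_n\le u_n)\to e^{-\theta\lambda}$ whenever $n\bar F(u_n)\to\lambda\in(0,\infty)$. For $\theta>0$ and continuous $F$, this says that $F^\theta$ is a phantom df. The following theorem replaces \eqref{eq:fkp}.

\begin{theorem}\label{th:theta}
Assume \eqref{M}, and let the sequence have extremal index $\theta\in(0,1]$. Choose any levels $u_n$ with $n\bar F(u_n)\to1$ and any integers $r_n\ge2$ with $r_n=o(n)$ and $n\alpha(r_n)\to0$. Put
\[
\pi_n=\Pr(X_0>M_{1-r_n:-1}\mid X_0>u_n).
\]
\begin{itemize}
\item[(i)] $1\le\liminf np_n\le\limsup np_n\le1/\theta$. In particular, $np_n\to1$ if $\theta=1$.
\item[(ii)] $np_n\to\kappa$ if and only if $\pi_n\to\theta\kappa$. In particular, $np_n\to1/\theta$ if and only if $\pi_n\to1$.
\item[(iii)] Suppose that $F^n(a_nx+b_n)\to G_\gamma(x)$. Then $\Pr(X_n\le a_nx+b_n\mid R_n=1)\to G_\gamma^\theta(x)$ for all $x$ if and only if $np_n$ is slowly varying.
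\item[(iv)] If the sequence is time-reversible, then $\limsup np_n\le(1+1/\theta)/2$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $G=F^\theta$, so that $\bar F(v(x))\sim1/(\theta x)$. By Lemma~\ref{lem:B}, the limit points of $xB(x)$ at infinity lie in $[1,1/\theta]$. Hence Theorem~\ref{th:formula} applies, and
\[
np_n\sim\int_0^\infty te^{-t}\,\frac ntB\Big(\frac nt\Big)\,dt .
\]
The function $xB(x)$ is bounded on $(0,\infty)$, so Fatou's lemma gives
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}np_n\le\limsup_{x\to\infty}xB(x).
\end{equation}
Together with Proposition~\ref{pr:bounds}, this proves (i).

For $0<s\le s'$ and any $u$,
\begin{equation}\label{eq:window}
0\le b(s,u)-b(s',u)\le\Pr\Big(X_0>u,\max_{s\le i<s'}X_{-i}>u\Big)\le s'\bar F(u)^2+\alpha(s).
\end{equation}
Since $\bar F(u_n)-\bar F(v(n/\theta))=o(1/n)$, it follows that $nB(n/\theta)=\pi_n+o(1)$. Part (ii) now follows from Corollary~\ref{cor}(i) and the monotonicity of $B$. Part (iii) is Corollary~\ref{cor}(ii), because $\Pr(M_n\le a_nx+b_n)$ tends to the continuous df $G_\gamma^\theta(x)$.

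For (iv), fix $\delta>0$ and let $u=v(x)$ and $h=\lceil\delta x\rceil$. Let $H$ be the event that $X_0>u$ and $X_0>X_i$ for all $0<|i|<h$. The shifts of $H$ by $1,\dots,h$ are disjoint and contained in $\{M_h>u\}$. Reversibility and inclusion--exclusion give
\[
2b(h,u)\le\bar F(u)+\Pr(H)\le\bar F(u)+\Pr(M_h>u)/h .
\]
By \eqref{eq:exp} and \eqref{eq:window},
\[
\limsup_{x\to\infty}xB(x)\le\frac12\Big(\frac1\theta+\frac{1-e^{-\delta}}\delta\Big)+\frac\delta{\theta^2}.
\]
Let $\delta\to0$ and use \eqref{eq:limsup}.
\end{proof}

\begin{rem}
Suppose, in addition, that the sequence is nonnegative and regularly varying, with spectral tail process $(\Theta_i)$ in the sense of \citet{bs}. Assume that $\Pr(\Theta_{-i}=1)=0$ for $i\ge1$, and that
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\Pr\Big(\max_{k\le i<r_n}X_{-i}>u_n\Bigm|X_0>u_n\Big)=0 .
\]
For fixed $k$ we have $\Pr(\cE(k)\mid X_0>u_n)\to\Pr(\Theta_{-i}<1,\,1\le i<k)$. If $r_n\to\infty$, the displayed condition lets us pass from $\cE(k)$ to $\cE(r_n)$. Thus $np_n\to\theta^{-1}\Pr(\Theta_{-i}<1\text{ for all }i\ge1)$.
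\end{rem}

Two examples show that the interval in Theorem~\ref{th:theta}(i) is optimal, and that neither limit in \eqref{eq:fkp} need exist.

\begin{example}
Let $X_n=\max_{0\le j\le q}c_jZ_{n-j}$, where $q\ge1$, $c_j\ge0$ and $\max_jc_j=1$. Then $F(u)=\exp(-\sum_jc_j/u)$ and $\Pr(M_n\le nu)\to e^{-1/u}$, so $\theta=1/\sum_jc_j$. Take $r_n=q+1$. Outside an event of probability $O(u^{-2})$, at most one of $Z_{-2q},\dots,Z_0$ exceeds $u$. If that one is $Z_{-j}$, then $\cE(q+1)\cap\{X_0>u\}$ occurs exactly when $j\le q$, $c_jZ_{-j}>u$ and $c_j>c_i$ for all $i<j$. Hence
\[
np_n\to\sum_{j=0}^qc_j\,\ind(c_j>c_i\text{ for all }i<j).
\]
Given $\theta\in(0,1]$ and $\kappa\in[1,1/\theta]$, list first strictly increasing numbers in $[0,1)$ with sum $\kappa-1$, then the number $1$, and then numbers in $[0,1)$ with sum $1/\theta-\kappa$. These coefficients give extremal index $\theta$ and $np_n\to\kappa$.
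\end{example}

\begin{example}
Let $D=\bigcup_{j\ge0}[4^j,2\cdot4^j)$ and
\[
X_n=\max\{Z_n-\ind(Z_n\in D),\ Z_{n-1}-\ind(Z_{n-1}\notin D)\}.
\]
The sequence is $1$-dependent, $F$ is continuous, $\bar F(u)\sim2/u$ and $\Pr(M_n\le nu)\to e^{-1/u}$. Thus $\theta=1/2$, and we may take $G(u)=e^{-1/u}$. An isolated large value $Z_n=z$ produces the pair $(z-1,z)$ if $z\in D$, and $(z,z-1)$ otherwise. By \eqref{eq:window},
\[
xB(x)=x\,b(2,x)+o(1)=1+x\int_{D\cap(x,\infty)}z^{-2}\,dz+o(1).
\]
This tends to $5/3$ along $x=4^j$ and to $4/3$ along $x=2\cdot4^j$, so $B$ is not regularly varying. By Theorem~\ref{th:gamma}, neither $np_n$ nor $\mu_n$ converges. By Theorem~\ref{th:theta}(iii), the second assertion in \eqref{eq:fkp} fails.
\end{example}

We turn to the number of records. If $np_n\to\kappa<\infty$, then $\E(N_n)\sim\kappa\log n$. Under a moment condition on
\[
\Xi(x)=\sum_{j=1}^{\lceil x\rceil}\ind\big(\cE_j(r(x)),\,X_j>v(x)\big),
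\]
the same holds almost surely, whether or not there is an extremal index.

\begin{prop}
Assume \eqref{M}, $np_n\to\kappa<\infty$ and $\sup_{x\ge1}\E\{\Xi(x)^2\}<\infty$. Then $N_n/\log n\to\kappa$ almost surely. The moment condition holds for every $m$-dependent sequence with continuous $F$.
\end{prop}

\begin{proof}
For large $j$ put $n=2^j$, $K=(\log j)^3$, $x=n/K$ and $g=\lfloor n/j^3\rfloor$. Define
\[
\eta_j=\#\{i\in(n,2n]:X_i>\max(v(x),M_{g+1:i-1})\},\qquad\zeta_j=\min(\eta_j,j),
\]
and set $\zeta_j=0$ for the finitely many other $j$. Covering $(n,2n]$ by $\lceil K\rceil$ blocks of length $\lceil x\rceil$ gives $\E(\eta_j^2)\le CK^2$.

We have $\zeta_j=N_{2n}-N_n$ unless $M_n\le v(x)$, $M_g>v(x)$ or $\eta_j>j$. Apply Lemma~\ref{lem:max} to the first event, Lemma~\ref{lem:B}(ii) with $\ell=g$ and $h=\lfloor x/(2g)\rfloor$ to the second, and Markov's inequality to the third. Their total probability is at most $C(e^{-\sqrt K/2}+1/g+K^2/j^2)$, which is summable in $j$. So, almost surely, $\zeta_j=N_{2^{j+1}}-N_{2^j}$ for all large $j$.

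By Theorem~\ref{th:formula}(c),
\[
\E(\eta_j)=\sum_{k=n-g+1}^{2n-g}p_k\,\mu_k[0,k/x)\to\kappa\log2 .
\]
Moreover, $\E(\eta_j-\zeta_j)\le CK^2/j\to0$. If $j$ is large and $i<j-4\log_2j$, then $\zeta_i$ and $\zeta_j$ are separated by a gap of length $g/2$, so $|\Cov(\zeta_i,\zeta_j)|\le Cj^52^{-j}$ by \eqref{eq:cov}. The Cauchy--Schwarz inequality for the remaining pairs gives $\Var(\sum_{j\le J}\zeta_j)\le CJ(\log J)^7$. By Chebyshev's inequality and the Borel--Cantelli lemma, $N_{2^{J+1}}/J\to\kappa\log2$ almost surely as $J$ runs through the squares. Monotonicity of $N_n$ gives the full limit.

For an $m$-dependent sequence, Lemma~\ref{lem:B}(ii) with $g=1$ and $\ell=m+1$ gives $\bar F(v(x))\le C/x$. The number of exceedances of $v(x)$ among $\lceil x\rceil$ consecutive observations then has bounded mean and variance, and it dominates $\Xi(x)$.
\end{proof}

\section{Records of slowly mixing sequences}\label{sec:slow}

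When \eqref{M} fails, long increasing stretches of low values can contribute to $p_n$ without affecting the extremes. The construction below is in the spirit of the renewal examples of \citet{davydov}.

\begin{theorem}\label{th:sharp}
Let $(\varepsilon_n)$ be positive and nonincreasing, with $\lambda=\limsup n\varepsilon_n\in(0,\infty]$. There is a strongly mixing stationary sequence with $\alpha(n)\le\varepsilon_n$ for all $n$, with continuous $F$ in the Fr\'echet domain of attraction and with extremal index $1$, such that
\[
\limsup_{n\to\infty}np_n\ge1+\lambda/128 .
\]
\end{theorem}

\begin{proof}
Replace $\varepsilon_n$ by $\min(\varepsilon_n,n^{-1/2})$, which leaves $\lambda$ unchanged. Choose $4\le n_1<n_2<\cdots$ with $n_j\varepsilon_{n_j}\to\lambda$ and $\varepsilon_{n_{j+1}}\le\varepsilon_{n_j}/2$. Let the $L_i$ be independent and identically distributed, and independent of the $Z_i$, with $\Pr(L_0=n_j)=\varepsilon_{n_j}/(4n_j)$ and the remaining mass at $0$. Then $\E(L_0)\le1/2$ and $\E(L_0-n)_+\le\varepsilon_n/2$. Put
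\[
W_n=\max_{i\le n}(i+L_i-n)_+,\qquad
X_n=\begin{cases}Z_n,&W_n=0,\\ e^{-1/Z_n}-W_n,&W_n\ge1.\end{cases}
\]
The df $F$ is continuous, and $X_n<0$ exactly when $W_n\ge1$. The argument for \eqref{eq:couple} gives $\alpha(n)\le\varepsilon_n$.

Let $\omega=\Pr(W_0=0)\ge1/2$ and $V_n=\#\{1\le k\le n:W_k=0\}$. By the ergodic theorem, $V_n/n\to\omega$ almost surely. We have $\bar F(u)\sim\omega/u$ as $u\to\infty$, and $\Pr(M_n\le nu)=\E(e^{-V_n/(nu)})\to e^{-\omega/u}$ for $u>0$. Hence $\theta=1$. Conditioning on the $L_i$ gives, for every $\eta>0$,
\[
n\Pr(R_n=1,W_n=0)=\E\Big(\frac n{V_n};\,W_n=0\Big)\ge\frac{\omega-o(1)}{\omega+\eta}.
\]
Thus the positive records contribute at least $1-o(1)$ to $np_n$.

Now take $n=\lfloor n_j/4\rfloor$. For $-n<i\le0$ let
\[
H_i=\{L_i=n_j\}\cap\{k+L_k<i+n_j\text{ for all }k\le n,\ k\ne i\}.
\]
These $n$ events are disjoint. Since $i+n_j>n$, the second event in the intersection has probability at least $1-\E(L_0)\ge1/2$, and it is independent of the first. On $H_i$ we have $W_k=i+n_j-k\ge1$ for $1\le k\le n$, so that $X_1<\dots<X_n<0$. Therefore
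\[
n\Pr(R_n=1,W_n\ge1)\ge\frac{n^2\varepsilon_{n_j}}{8n_j}\to\frac\lambda{128},\qquad j\to\infty .
\]
Adding the two contributions proves the claim.
\end{proof}

By Theorems~\ref{th:theta} and \ref{th:sharp}, a positive nonincreasing bound $\alpha(n)\le\varepsilon_n$ forces $np_n\to1$ for all stationary sequences with continuous marginals and extremal index one if and only if $n\varepsilon_n\to0$. Since strong mixing implies $D(u_n)$, the case $\lambda=\infty$ also shows that $np_n$ can be unbounded under the hypotheses of \eqref{eq:fkp}.

\end{document}
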